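# SHARP GUARANTEES FOR FINE-TUNING FROM SET REPRESENTATIONS WITH ANY NUMBER OF CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unsupervised meta-learning with Set-SimCLR freezes a contrastively trained encoder, initializes a linear classifier with set representations of the support set, and fine-tunes it with the cross-entropy loss. The guarantee of Lee et al. (2023) for this procedure covers two classes, decays as $n^{-1/2}$ in the support size $n$, and treats the initialization as independent of the support set. The best multiclass bounds that adapt to small losses lose a cubed logarithm in the sample size and the number of classes. For bounded features, we prove a guarantee that adapts to small losses, has no such logarithm, and depends neither on the number of classes nor on the dimension. It holds at all fine-tuning steps simultaneously and allows an initialization computed from the support set. We also prove a matching lower bound on the generalization gap for every number of classes, at all loss levels between the fast-rate floor and chance. The main tool is a randomized multiscale perceptron whose scales share one norm budget.

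## 1 INTRODUCTION

A central goal of unsupervised meta-learning is a representation on which new tasks can be solved from a few labels. Set-SimCLR (Lee et al., 2023) learns an instance encoder together with a set encoder. At meta-test time, the set encoder turns the support examples of each class into one row of a linear classifier, which is then fine-tuned. Theorem 1 of that work bounds the resulting test loss by a contrastive term, minus the training improvement over the mean classifier, plus a statistical remainder.

With few labels the remainder matters, and it has three weaknesses. It does not shrink when the representation improves. Its proof, through vector contraction (Maurer, 2016), loses a factor $\sqrt N$ on $N$-way tasks. The proof also centers a hypothesis class at the initialization, although the initialization depends on the support set.

General results for smooth losses address the first two points in part. Let $D$ be the fine-tuning radius multiplied by the feature norm. Reeve & Kabán (2020) bound the generalization gap by $\sqrt{\hat L\Gamma}+\Gamma$, where $\hat L$ is the training loss and the main part of $\Gamma$ is $D^2\log^3(nN)/n$. Polylogarithmic factors remain in the later analysis of Schliserman & Koren (2025). We show that for the cross-entropy they can be removed entirely.

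Our contributions are the following:

- We bound the generalization gap of softmax linear classifiers with $\Gamma=(D^2+C_\ell\log(e/\delta))/n$, where $C_\ell$ bounds the loss, for all radii at once (Theorem 2). To our knowledge, this is the first bound of this form with no dependence on $N$ and no logarithm of $n$.
- We derive an $N$-way guarantee for Set-SimCLR that accounts for its data-dependent initialization (Theorem 1, Corollary 1). Ignoring this dependence can make the earlier bound fail (Proposition 2).
- We match the gap bound from below for every $N$, and the complete Set-SimCLR guarantee for $N=2$ (Theorem 3). With many classes, the gap can grow as $D^{3/2}/\sqrt n$.

## 2 RELATED WORK

**Contrastive Learning Theory** Saunshi et al. (2019) introduced the latent class model and bounded the loss of the mean classifier by the contrastive loss. Merad et al. (2020), Ash et al. (2022), Awasthi et al. (2022) and Bao et al. (2022) refined this comparison for many classes or negatives. Recent work treats calibration (Li et al., 2026), internal discrepancy (Wang et al., 2026) and few-shot centroid classifiers (Luthra et al., 2026). We use the standard comparison unchanged. Our subject is the cost of fine-tuning.

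**Optimistic Rates** Srebro et al. (2010) proved bounds for smooth losses that improve from $n^{-1/2}$ to $n^{-1}$, up to logarithms, as the loss decreases. Lei et al. (2019) obtained slow multiclass rates with polylogarithmic dependence on $N$. The closest results to ours, by Reeve & Kabán (2020) and Schliserman & Koren (2025), combine the two properties. For the zero-one margin loss, some logarithms are unavoidable (Grønlund et al., 2020; Larsen & Schalburg, 2025). Magen & Shamir (2023) showed that a nonzero initialization can increase the complexity of vector-valued predictors. One of our lower bounds adapts their idea of indexing rows by subsets.

**PAC-Bayes and Chaining** We use offset Rademacher processes (Liang et al., 2015) and PAC-Bayesian chaining (Audibert & Bousquet, 2007). Gaussian smoothing with a Laplacian correction is taken from Nakakita (2024), who derived slow rates for binary logistic regression; see also Lemire Paquin et al. (2026) on smoothness-based derandomization. Zhang (2002) used perceptron updates to cover linear classes, and dividing a norm budget among scales is in the spirit of van Handel (2018). Our new ingredient is a perceptron whose updates are encoded relative to its own softmax probabilities.

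## 3 METHOD

We first fix the setting and recall the earlier guarantee. We then describe our main tool and state the new bounds.

### 3.1 PROBLEM STATEMENT

There are $N\ge2$ equally likely classes with input distributions $\mathcal D_1,\dots,\mathcal D_N$, and $\mathcal D$ is the joint law of $(\mathbf x,y)$. The encoder $f$ is fixed, takes values in $\mathbb R^d$, and satisfies $\|f(\mathbf x)\|_2\le R$. The support set consists of $n=NS$ independent examples, $S$ from each class. Theorems 1 and 2 also hold, with the same proofs, for $n$ i.i.d. examples from $\mathcal D$.

Let $\ell(q,y)=\log\sum_k e^{q_k-q_y}$. For $W\in\mathbb R^{N\times d}$, let $L(W)=\mathbb E_{\mathcal D}\,\ell(Wf(\mathbf x),y)$, and let $\hat L(W)$ be the corresponding average over the support set. Fix $C_\ell\ge1$ and put
$$\mathcal W=\{W:\ \ell(Wf(\mathbf x),y)\le C_\ell\text{ almost surely}\}.$$

Row $k$ of the initialization $W_0$ is $\varphi(\mathbf H_k)$, where $\varphi$ is a set encoder and $\mathbf H_k$ contains the support features of class $k$. An arbitrary algorithm then produces $W_1,W_2,\dots$, and we write $\Delta_t=\|W_t-W_0\|_F$. The mean classifier $A$ has rows $\mu_k=\mathbb E_{\mathcal D_k}f(\mathbf x)$. The training improvement is $\hat\gamma_t=\hat L(A)-\hat L(W_t)$.

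### 3.2 THE CONTRASTIVE GUARANTEE

Draw two independent uniform labels. Draw $\mathbf x,\mathbf x^+$ independently from the first class and $\mathbf x^-$ from the second. With $\psi(u)=\log(1+e^{-u})$, define
$$L^{\rm SimCLR}=\mathbb E\,\psi\big(f(\mathbf x)^\top(f(\mathbf x^+)-f(\mathbf x^-))\big),\qquad \varepsilon=NL^{\rm SimCLR}-\log2 .$$
The standard comparison gives $L(A)\le\varepsilon$ (Appendix B.3).

For $N=2$ and a radius $\Delta\ge\Delta_t$ fixed in advance, Theorem 1 of Lee et al. (2023) states that, with probability at least $1-\delta$,
$$L(W_t)\le 2L^{\rm SimCLR}-(\log 2)^2-\hat\gamma_t+\Delta\sqrt{\frac{16L_\ell^2C_f}{n}}+2C_\ell\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{1}$$
Here $C_f=\mathbb E\|f(\mathbf x)\|_2^2$, and $L_\ell$ is the Lipschitz constant of $\ell$. Their argument also supports replacing the first two terms by the smaller quantity $\varepsilon$.

### 3.3 MULTISCALE ENCODING OF A CLASSIFIER

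After centering and rescaling, the losses on $n$ fixed examples are functions of a Euclidean vector $w$ of the form
$$\ell_i(w)=\log\Big(1+\sum_{k=1}^{N-1}c_{ik}e^{\langle a_{ik},w\rangle}\Big),\qquad c_{ik}>0,\quad\|a_{ik}\|\le1. \tag{2}$$
The center enters only through the coefficients $c_{ik}$, which are arbitrary. Let $\xi$ be uniform on $\{\pm1\}^n$.

**Proposition 1.** *Let $M=2^J$ for an integer $J\ge0$, let $b_1,\dots,b_n\ge0$, and let $\eta>0$. There is a function $Y(\xi)>0$ with $\mathbb EY\le1$ such that, for every $\xi$ and every $w$ satisfying $0\le\ell_i(w)-b_i\le2M$ for all $i$,*
$$\sum_i\xi_i\big(\ell_i(w)-b_i\big)\le124\,\eta\sum_i\min\{\ell_i(w),2M\}+\frac{4\|w\|^2+3M+2M\log Y(\xi)}{\eta}.$$

Gaussian smoothing handles variations of the loss below size one. For each larger scale $\alpha=2^j$, we move an approximation toward $w$ by perceptron steps of size $\alpha$. Naming an example and a class explicitly would cost $\log(nN)$ per step. We instead sample them from a tilt of the current softmax probabilities. A step then costs at most its decrease in squared distance to $w$, divided by $\alpha$. These decreases sum to at most $\|w\|^2$ over all scales, so the number of scales does not enter the bound. Appendix A gives the algorithm and Appendix B.1 the proof.

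### 3.4 THEORETICAL GUARANTEES

Fix $\delta\in(0,1)$ and write $\nu=\log(e/\delta)$. For a loss level $\lambda\ge0$ and a radius $D\ge0$, define
$$\Phi(\lambda,D)=D\sqrt{\frac{\min\{\lambda,1+D\}}{n}}+\sqrt{\frac{\lambda C_\ell\nu}{n}}+\frac{D^2+C_\ell\nu}{n}. \tag{3}$$
Let $\bar W$ be any reference matrix chosen independently of the support set. Throughout, $C$ and $c$ denote positive universal constants.

**Theorem 1.** *Suppose $A\in\mathcal W$. With probability at least $1-\delta$, simultaneously for all $t$ with $W_t\in\mathcal W$,*
$$L(W_t)\le\varepsilon-\hat\gamma_t+C\,\Phi\big(\varepsilon_t,\ R\|W_t-\bar W\|_F\big),\qquad\text{where }\varepsilon_t=\varepsilon+\max\{0,-\hat\gamma_t\}. \tag{4}$$
*The same holds with $\varepsilon$ replaced by any other upper bound on $L(A)$.*

Theorem 1 follows from a two-sided bound that does not involve contrastive learning.

**Theorem 2.** *With probability at least $1-\delta$, simultaneously for all $W\in\mathcal W$,*
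$$|L(W)-\hat L(W)|\le C\,\Phi\big(\min\{L(W),\hat L(W)\},\ R\|W-\bar W\|_F\big).$$

If $W_0$ is independent of the support set, we may take $\bar W=W_0$. For a set encoder, the natural choice is $\bar W=\mathbb EW_0$. Call $\varphi$ *$\beta$-stable* if replacing one of its $S$ inputs moves its output by at most $\beta/S$ in Euclidean norm. For example, mean pooling is $2R$-stable.

**Corollary 1.** *Suppose $A\in\mathcal W$ and $\varphi$ is $\beta$-stable. With probability at least $1-2\delta$, for all $t$ with $W_t\in\mathcal W$,*
$$L(W_t)\le\varepsilon-\hat\gamma_t+C\big(\sqrt{\varepsilon_t}\,r_t+r_t^2\big),\qquad r_t=\frac{R\Delta_t+\sqrt{C_\ell\nu}}{\sqrt{NS}}+\frac{R\beta\sqrt\nu}{S}.$$

Appendix B contains the proofs. Once fine-tuning fits the support set as well as $A$ does, we have $\varepsilon_t=\varepsilon$. A better representation then lowers both the leading term and the price of fine-tuning, until the remainder reaches the fast rate $r_t^2$. Computing a stable initialization from the support set adds only a term of order $1/S$ to $r_t$. Since the bounds hold for all $t$ at once, the stopping time may depend on the data.

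## 4 COMPARISON AND ANALYSIS

We now compare our bounds with earlier ones, show that they are tight, and examine the assumptions.

### 4.1 COMPARISON TO EXISTING BOUNDS

Table 1: Bounds on $L-\hat L$, up to constants, over a Frobenius ball of radius $\Delta$ with a fixed center. Here $D=R\Delta$, and $C_z\ge1$ bounds the logits. The third row is in the form given by Reeve & Kabán (2020).

| Result | Classes | Bound |
|---|---|---|
| Lee et al. (2023) | $2$ | $(\Delta\sqrt{C_f}+C_\ell\sqrt\nu)/\sqrt n$ |
| Maurer (2016) | $N$ | $(\Delta\sqrt{NC_f}+C_\ell\sqrt\nu)/\sqrt n$ |
| Lei et al. (2019) | $N$ | $(D\log^{3/2}(eC_znN)+C_\ell\sqrt\nu)/\sqrt n$ |
| Reeve & Kabán (2020) | $N$ | $\sqrt{\hat L\Gamma}+\Gamma$, with $n\Gamma=D^2\log^3(eC_znN)+C_\ell(\nu+\log\log n)$ |
| **Theorem 2** | $N$ | $\sqrt{\hat L\Gamma}+\Gamma$, with $n\Gamma=D^2+C_\ell\nu$ |

**Results** Theorem 2 removes the cubed logarithm, the $\log\log n$ term and the dependence on the logit range. It also needs no radius fixed in advance. For normalized features, where $C_f=R^2$, and a fixed initialization, Theorem 1 replaces the remainder $r$ of Eq. 1 by $O(\sqrt{\varepsilon_t}\,r+r^2)$.

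### 4.2 A MATCHING LOWER BOUND

**Theorem 3.** *Let $N\ge2$, $S\ge1$, $R>0$, $C_\ell\ge1$, $D\ge0$ and $\delta\le10^{-4}$, and suppose*
$$\frac{D^2+C_\ell\nu}{n}\le\lambda\le\min\{C_\ell,\log N\}.$$

*(a) There are class distributions, an encoder with $\|f\|_2\le R$, and a matrix $\bar W$ for which the following holds with probability greater than $\delta$. Some $W\in\mathcal W$ with $R\|W-\bar W\|_F\le D$ satisfies*
$$L(W)\le\lambda\quad\text{and}\quad L(W)-\hat L(W)\ge c\,\Phi(\lambda,D).$$

*(b) If $N=2$, $\lambda<\log2$ and $R^2\ge\log(1/\lambda)$, we can also ensure that $\varepsilon=\lambda$ and $A\in\mathcal W$, and that on the same event $\hat\gamma=\hat L(A)-\hat L(W)\ge0$ and*
$$L(W)\ge\varepsilon-\hat\gamma+c\,\Phi(\varepsilon,D).$$

The proof is in Appendix C. The range of $\lambda$ starts at the last term of Eq. 3 and extends to $\log N$, the loss of uniform guessing, whenever $C_\ell$ permits. The condition on $R$ in (b) is necessary up to constants, because $\varepsilon\ge L(A)\ge\psi(2R^2)$.

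**Effect of the Number of Ways** Take $\lambda=C_\ell=D$ large, $N\ge e^D$ and $\delta=10^{-4}$. The worst-case gap is then of order $D^{3/2}/\sqrt n$, while the remainder of Eq. 1 is $O(D/\sqrt n)$. That remainder therefore cannot extend to all $N$ with a universal constant.

### 4.3 ABLATION OF THE ASSUMPTIONS

**Dependence on the Support Set** The reference $\bar W$ cannot be replaced by the output of an arbitrary set encoder.

**Proposition 2.** *Let $N=2$ and $n\ge20\log(2/\delta)$, and let $\varphi$ be twice the coordinate-wise maximum. There is a task with unit-norm features and $C_\ell=1$ on which Eq. 1 fails with probability one at $t=0$, $\Delta=0$.*

The proof is in Appendix C.2. The example does not affect Eq. 1 when $W_0$ is independent of the support set.

**Bounded Features** Eq. 1 uses the second moment $C_f$, whereas we use the uniform bound $R^2$. Theorem 2 is false with $C_f$ in place of $R^2$. Indeed, Construction II in Appendix C.1 has $C_f\le\lambda R^2$ and a gap of at least $cD\sqrt{\lambda/n}$. The modified bound would be $O\big((D\sqrt\lambda+\sqrt{C_\ell\nu})\sqrt{\lambda/n}\big)$, which is of smaller order as $\lambda\to0$ and $D\to\infty$.

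**Limitations** Our constants are large and have not been optimized, so the improvement is in the order of the bound. Theorem 3 concerns guarantees valid for every fine-tuning algorithm, and a particular optimizer may do better. We do not claim tightness outside its range of $\lambda$.

## 5 CONCLUSION

We determined, up to universal constants, the worst-case generalization gap of a fine-tuned softmax classifier, for any number of classes and all loss levels between the fast-rate floor and chance. The result gives Set-SimCLR an $N$-way guarantee that improves with the representation and covers its support-dependent initialization. Whether the set-level training loss itself controls the stability of the set encoder remains open.

## REPRODUCIBILITY STATEMENT

All proofs are in Appendices A–C. We use the Bernstein, McDiarmid, Efron–Stein, Paley–Zygmund and Gaussian Poincaré inequalities and the variational formula for relative entropy in their standard forms (Boucheron et al., 2013). We also use that a binomial distribution with integer mean has that mean as its median (Kaas & Buhrman, 1980).

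## A ALGORITHM

We work with the functions in Eq. 2. Define
$$p_{ik}(v)=c_{ik}e^{\langle a_{ik},v\rangle-\ell_i(v)},\qquad m_i(v)=\sum_kp_{ik}(v)=1-e^{-\ell_i(v)},\qquad m(v)=\sum_im_i(v).$$
Then $\nabla\ell_i=\sum_kp_{ik}a_{ik}$, and the Laplacian of $\ell_i$ is $\Lambda_i=\sum_kp_{ik}\|a_{ik}\|^2-\|\nabla\ell_i\|^2$. Hence
$$\|\nabla\ell_i\|\le m_i,\qquad0\le\Lambda_i\le m_i,\qquad m_i\le\min\{1,\ell_i\}. \tag{5}$$

A *symbol* is a triple $s=(i,k,\pm)$. Put $a_s=\pm a_{ik}$ and $\pi_v(s)=p_{ik}(v)/(2m(v))$, so that $\pi_v$ is a probability distribution on symbols. The following algorithm is used only in the analysis.

**Algorithm 1** Multiscale perceptron with target $w$

1. Set $v=v_J=0$.
2. For $j=J-1,\dots,0$, set $\alpha=2^j$ and repeat:
   - Compute $d_s=\langle a_s,w-v\rangle$ for all $s$, and $Z=\sum_{s:\,d_s>\alpha}\pi_v(s)e^{d_s}$.
   - If $Z\le2$, write STOP, set $v_j=v$, and end stage $j$.
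   - Otherwise, draw $s$ with probability $\pi_v(s)e^{d_s}\mathbb 1\{d_s>\alpha\}/Z$, write $s$, and set $v\leftarrow v+\alpha a_s$.

The *reference process* has the same stages and updates but does not use $w$. At each step it writes STOP with probability $1/2$ and the symbol $s$ with probability $\pi_v(s)/2$. In both processes, the transcript through stage $j$ determines $v_{J-1},\dots,v_j$. Let $K_j$ be the relative entropy of the law of this transcript under Algorithm 1 with respect to its law under the reference process, with $K_J=0$.

**Lemma 1 (cost).** *Algorithm 1 terminates, $K_0\le\|w\|^2+M$, and $\sum_{j<J}2^jK_j\le2\|w\|^2+2M$.*

*Proof.* An update decreases $\|w-v\|^2$ by $2\alpha d_s-\alpha^2\|a_s\|^2\ge\alpha d_s>1$, so there are finitely many updates. The likelihood ratio of an update is $2e^{d_s}/Z\le e^{d_s}$, and that of a STOP is $2$.

Let $E_l$ be the expected total decrease during stage $l$. Then $\sum_lE_l\le\|w\|^2$ and
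$$K_j\le\sum_{l=j}^{J-1}2^{-l}E_l+(J-j)\log2 .$$
The claims follow from $J\le M$, $\sum_{j\le l}2^{j-l}\le2$ and $\sum_{j<J}2^j(J-j)\le2M$. □

**Lemma 2 (accuracy).** *For every run and every $j<J$, the numbers $r_{ij}=(|\ell_i(w)-\ell_i(v_j)|-2^j)_+$ satisfy $\sum_ir_{ij}^2\le7m(w)$.*

*Proof.* Write $v=v_j$, $\alpha=2^j$, $p_{ik}=p_{ik}(v)$ and $d_{ik}=\langle a_{ik},w-v\rangle$. Let
$$T_i=\sum_kp_{ik}e^{|d_{ik}|-\alpha}\mathbb 1\{|d_{ik}|>\alpha\}.$$
The stopping rule gives $\sum_iT_i=2e^{-\alpha}m(v)Z\le4e^{-\alpha}m(v)$.

We first show that $r_{ij}^2\le T_i$. We have
$$e^{\ell_i(w)-\ell_i(v)}=1-m_i(v)+\sum_kp_{ik}e^{d_{ik}}\le e^\alpha(1+T_i),$$
and $\log(1+T_i)\le\sqrt{T_i}$. In the other direction, convexity, Cauchy–Schwarz and the inequality $u^2\le e^u$ for $u\ge0$ give
$$\ell_i(w)-\ell_i(v)\ge\sum_kp_{ik}d_{ik}\ge-\alpha-\sum_kp_{ik}(|d_{ik}|-\alpha)_+\ge-\alpha-\sqrt{T_i}.$$

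It remains to compare $m(v)$ with $m(w)$. Write $m_i=O_i/(1+O_i)$, where $O_i(v)=\sum_kc_{ik}e^{\langle a_{ik},v\rangle}$. Let $\bar d_i=\sum_kp_{ik}|d_{ik}|/m_i(v)$. Jensen's inequality gives $O_i(w)\ge e^{-\bar d_i}O_i(v)$, and hence $m_i(w)\ge e^{-\bar d_i}m_i(v)$.

A second application of Jensen's inequality gives $m(w)\ge e^{-\bar d}m(v)$, where, by $u\le e^{u-1}$ and $\alpha\ge1$,
$$\bar d=\frac{\sum_{i,k}p_{ik}|d_{ik}|}{m(v)}\le\alpha+\frac{\sum_iT_i}{e\,m(v)}\le\alpha+4e^{-2}.$$
Therefore $\sum_iT_i\le4\exp(4e^{-2})\,m(w)\le7m(w)$. □

## B ON THE THEORETICAL GUARANTEES

### B.1 PROOF OF PROPOSITION 1

**Change of measure.** Let $Q$ be a probability measure, $\mathbf u$ an $\mathbb R^n$-valued function on its space, and $\theta>0$. Define
$$Y'(\xi)=\mathbb E_Q\exp\big(\theta\langle\xi,\mathbf u\rangle-\theta^2\|\mathbf u\|^2/2\big).$$
Since $\cosh z\le e^{z^2/2}$, we have $\mathbb E_\xi Y'\le1$. The variational formula gives, for every $\xi$ and every probability measure $P$ with $\mathbb E_P\|\mathbf u\|^2<\infty$,
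$$\mathbb E_P\langle\xi,\mathbf u\rangle\le\frac\theta2\,\mathbb E_P\|\mathbf u\|^2+\frac{\mathrm{KL}(P\|Q)+\log Y'(\xi)}{\theta}. \tag{6}$$
In every application below, $Q$, $\mathbf u$ and $\theta$ do not depend on $w$, so neither does $Y'$.

**Approximations.** Fix an admissible $w$ and put $F=\sum_i\min\{\ell_i(w),2M\}$, so that $m(w)\le F$. Write $\boldsymbol\ell=(\ell_i)_i$ and $\boldsymbol\Lambda=(\Lambda_i)_i$. Run Algorithm 1, let $U$ be an independent standard Gaussian vector, and define
$$g_J=b,\qquad g_j=(\boldsymbol\ell(v_j)-2^j)_+\ \ (0\le j<J),\qquad g_{-1}=\boldsymbol\ell(w+U).$$
Let $e_j=\mathbb E\|g_j-\boldsymbol\ell(w)\|^2$.

For $0\le j\le J$, with $r_{iJ}=0$, we have
$$|g_{j,i}-\ell_i(w)|\le\min\{2^{j+1},\ell_i(w)\}+r_{ij}.$$
For every $z\ge0$, we also have $\sum_{j\ge0}2^{-j}\min\{2^{j+1},z\}^2\le6z$. Indeed, for $z<2$ the sum is $2z^2$. Otherwise it is at most $8\alpha+z^2/\alpha\le6z$, where $\alpha$ is the power of two in $(z/4,z/2]$. Applying this with $z=\min\{\ell_i(w),2M\}$ and using Lemma 2,
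$$\sum_{j=0}^J2^{-j}e_j\le12F+28F=40F. \tag{7}$$

Since $O\mapsto O/(1+O)$ is increasing and concave and vanishes at zero, for $s\in[0,1]$ we have
$$\mathbb E\,m_i(w+\sqrt sU)\le e^{1/2}m_i(w). \tag{8}$$
The first two derivatives of $\ell_i$ are bounded, so the heat equation gives
$$\boldsymbol\ell(w)=\mathbb Eg_{-1}-\frac12\int_0^1\mathbb E\boldsymbol\Lambda(w+\sqrt sU)\,ds. \tag{9}$$
By Eqs. 5, 8 and 9, the bias of $g_{-1,i}$ lies in $[0,m_i(w)]$. By the Gaussian Poincaré inequality, its variance is at most $\mathbb E\|\nabla\ell_i(w+U)\|^2\le e^{1/2}m_i(w)$. Thus $e_{-1}\le3F$.

**Chaining.** By Eq. 9,
$$\boldsymbol\ell(w)-b=\sum_{j=-1}^{J-1}\mathbb E(g_j-g_{j+1})-\frac12\int_0^1\mathbb E\boldsymbol\Lambda(w+\sqrt sU)\,ds .$$
We apply Eq. 6 to each term.

For $0\le j<J$, let $Q$ be the reference law of the transcript through stage $j$, and let $\theta=\eta2^{-j}$. Then
$$\mathbb E\langle\xi,g_j-g_{j+1}\rangle\le\eta2^{-j}(e_j+e_{j+1})+2^j(K_j+\log Y_j)/\eta .$$

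For $j=-1$, let $Q$ be the product of the reference law of the whole transcript with $\mathcal N(0,I)$. Under $P$, the Gaussian factor is $\mathcal N(w,I)$. With $\theta=\eta$,
$$\mathbb E\langle\xi,g_{-1}-g_0\rangle\le\eta(e_{-1}+e_0)+\big(K_0+\|w\|^2/2+\log Y_{-1}\big)/\eta .$$

For $s\in(0,1]$, take $Q=\mathcal N(0,sI)$, $P=\mathcal N(w,sI)$, $\mathbf u=-\boldsymbol\Lambda$ and $\theta=\eta/\sqrt s$. By Eqs. 5 and 8,
$$-\mathbb E\langle\xi,\boldsymbol\Lambda(w+\sqrt sU)\rangle\le\frac{\eta F}{\sqrt s}+\frac{\|w\|^2}{2\eta\sqrt s}+\frac{\sqrt s}{\eta}\log Y'_s .$$

We add these bounds, integrating the last one against $ds/2$. By Eq. 7, the terms proportional to $\eta$ total at most $(3+3\cdot40+1)\eta F=124\eta F$. By Lemma 1, the relative entropy terms total at most $(4\|w\|^2+3M)/\eta$. What remains is $1/\eta$ times
$$\sum_{0\le j<J}2^j\log Y_j+\log Y_{-1}+\frac12\int_0^1\sqrt s\,\log Y_s'\,ds .$$
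The weights in this expression sum to $M+1/3\le2M$. Give the constant $1$ the remaining weight $M-1/3$, and let $Y$ be the resulting weighted average of the $Y_j$, the $Y_s'$ and $1$. Then $\mathbb EY\le1$, and by concavity the expression is at most $2M\log Y$. □

### B.2 PROOF OF THEOREM 2

Put $w=\sqrt2R(W-\bar W)$, and let $\ell_w(z)$ be the loss of $W$ at $z=(\mathbf x,y)$. This has the form of Eq. 2, with vectors $(\mathbf e_k-\mathbf e_y)f(\mathbf x)^\top/(\sqrt2R)$ for $k\ne y$. Write $P$ and $\hat P$ for population and support averages, and abbreviate $L=P\ell_w$ and $\hat L=\hat P\ell_w$. By separability and continuity in $w$, all suprema below are measurable, and outside a single null set $\ell_w\le C_\ell$ for all $W\in\mathcal W$.

For integers $q\ge0$, define
$$\mathcal W_q=\{w:W\in\mathcal W,\ \|w\|\le2^q\},\qquad b_q=(\ell_0-2^q)_+,\qquad M_q=2^{\min\{q,q_*\}},$$
where $q_*=\lceil\log_2C_\ell\rceil$. We consider only those $q$ for which $\mathcal W_q$ is nonempty. By Eq. 5, both $\ell_w$ and $\log\ell_w$ are $1$-Lipschitz in $w$. In particular, on $\mathcal W_q$,
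$$0\le\ell_w-b_q\le\min\{2^{q+1},C_\ell\}\le2M_q.$$

**Step 1: symmetrization.** Fix $q$, $\eta>0$ and a sign. Write $M=M_q$, $h_w=\ell_w-b_q$ and $T_w=\min\{\ell_w,2M\}$. Define
$$\Psi=n\sup_{\mathcal W_q}\big[\pm(P-\hat P)h_w-124\eta(P+\hat P)T_w\big],\qquad\Psi'=\sup_{\mathcal W_q}\sum_i\big[\xi_ih_w(z_i)-124\eta T_w(z_i)\big].$$
By Jensen's inequality, replacing $P$ by the average over an independent copy $(z_i')$ of the support set can only increase $\mathbb Ee^{\theta\Psi}$ for $\theta>0$. Swapping $z_i$ and $z_i'$ preserves both the joint law and the offset, so we may insert the signs $\xi_i$. Splitting the supremum and applying Cauchy–Schwarz then gives $\mathbb Ee^{\theta\Psi}\le\mathbb Ee^{2\theta\Psi'}$.

Take $\theta=\eta/(4M)$. Proposition 1, applied conditionally on the sample, bounds the right-hand side by $\exp\big((4\cdot4^q+3M)/(2M)\big)$. By Markov's inequality, with probability at least $1-e^{-\omega}$,
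$$\Psi\le(8\cdot4^q+6M+4M\omega)/\eta. \tag{10}$$

**Step 2: choice of $\eta$.** Take $\omega=\nu+2q+2$. Since $M\le\min\{2^q,2C_\ell\}$, the numerator in Eq. 10 is at most $30(4^q+C_\ell\nu)$. Put
$$\rho_q^2=124\cdot30\,(4^q+C_\ell\nu)/n,\qquad\lambda_w=\min\{P\ell_w,2M\}.$$
On $\mathcal W_q$ we have $|\log\lambda_w-\log\lambda_0|\le2^q$. So there is a deterministic grid of at most $2^q+1$ numbers that contains, for each $w\in\mathcal W_q$, some $u\in[\sqrt{\lambda_w},e\sqrt{\lambda_w}]$.

Apply Eq. 10 with $124\eta=\rho_q/(u+2\rho_q)$, for every $q$, every grid point $u$ and both signs. The total failure probability is at most $\sum_q2^{q+2}e^{-\nu-2q-2}\le\delta/2$. Since $(P+\hat P)T_w\le2\lambda_w+|L-\hat L|$, we obtain, for all $q$ and all $w\in\mathcal W_q$,
$$|(P-\hat P)(\ell_w-b_q)|\le(2+e)\rho_q\sqrt{\lambda_w}+2\rho_q^2+\tfrac12|L-\hat L|. \tag{11}$$

**Step 3: the functions $b_q$.** Let $s_j=b_j-b_{j+1}$ for $j<q_*$, and let $s_j=b_j$ for those $j\ge q_*$ with $\mathcal W_j\neq\emptyset$. Then $0\le s_j\le M_j$ and $b_q=\sum_{j=q}^{\max\{q,q_*\}}s_j$.

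Put $\omega_j=\nu+2+|j-q_*|$. By Bernstein's inequality, except with probability $\sum_j2e^{-\omega_j}\le\delta/2$, all $j$ satisfy
$$|(P-\hat P)s_j|\le\sqrt{2M_j\omega_j\,Ps_j/n}+M_j\omega_j/n .$$
Let $V_q=\sum_{j=q}^{\max\{q,q_*\}}M_j\omega_j$. Cauchy–Schwarz and $Pb_q\le L$ give
$$|(P-\hat P)b_q|\le\sqrt{2V_qL/n}+V_q/n.$$
If $q\le q_*$, then $V_q\le2^{q_*}(2\nu+6)\le16C_\ell\nu$. If $q>q_*$, then $V_q\le6C_\ell\nu+2^q$, and $\lambda_w=L$ because $L\le C_\ell\le M_q$. In both cases,
$$|(P-\hat P)b_q|\le\rho_q\sqrt{\lambda_w}+6\sqrt{LC_\ell\nu/n}+\rho_q^2/2. \tag{12}$$

**Step 4: conclusion.** Adding Eqs. 11 and 12 and rearranging,
$$|L-\hat L|\le12\rho_q\sqrt{\lambda_w}+12\sqrt{LC_\ell\nu/n}+5\rho_q^2 .$$
Given $W\in\mathcal W$, let $D=R\|W-\bar W\|_F$ and $\kappa=D^2+C_\ell\nu$. Take the smallest $q\ge0$ with $\|w\|\le2^q$. Then $2^q\le\max\{1,2\sqrt2D\}$, so $\rho_q^2\le C\kappa/n$ and $\lambda_w\le6\min\{L,1+D\}$. Hence $|L-\hat L|\le C\Phi(L,D)$.

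It remains to replace $L$ by $\hat L$ when $g=L-\hat L>0$. From Eq. 3,
$$\Phi(\lambda+\lambda',D)\le\Phi(\lambda,D)+\sqrt{2\lambda'\kappa/n}. \tag{13}$$
Thus
$$g\le C\Phi(\hat L,D)+C\sqrt{2g\kappa/n}\le C\Phi(\hat L,D)+g/2+C^2\kappa/n.$$
Since $\kappa/n\le\Phi(\hat L,D)$, the theorem follows. □

### B.3 PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* We first recall the standard comparison (Saunshi et al., 2019; Merad et al., 2020). Jensen's inequality in $(\mathbf x^+,\mathbf x^-)$, followed by $\sum_k\log(1+u_k)\ge\log(1+\sum_ku_k)$ for $u_k\ge0$, gives
$$NL^{\rm SimCLR}\ge\log2+\mathbb E_{\mathcal D}\sum_{k\ne y}\psi\big(f(\mathbf x)^\top(\mu_y-\mu_k)\big)\ge\log2+L(A).$$
So $L(A)\le\varepsilon$, which is the only property of $\varepsilon$ we use.

By Bernstein's inequality, with probability at least $1-\delta/2$,
$$\hat L(A)\le\varepsilon+\sqrt{2\varepsilon C_\ell\nu/n}+C_\ell\nu/n .$$
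Since $\hat L(W_t)=\hat L(A)-\hat\gamma_t$, this implies
$$\hat L(W_t)\le\varepsilon-\hat\gamma_t+2\Phi(\varepsilon,0)\qquad\text{and}\qquad\hat L(W_t)\le2\varepsilon_t+2C_\ell\nu/n .$$
The second inequality and Eq. 13 give $\Phi(\hat L(W_t),D)\le4\Phi(\varepsilon_t,D)$ for every $D$. Now apply Theorem 2 with $\delta/2$ in place of $\delta$, which at most doubles $\Phi$, and add the first inequality. □

*Proof of Corollary 1.* Take $\bar W=\mathbb EW_0$. Replacing one support example changes $W_0$ by at most $\beta/S$ in Frobenius norm. The Efron–Stein inequality, summed over entries, gives $\mathbb E\|W_0-\bar W\|_F^2\le n\beta^2/(2S^2)$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\|W_0-\bar W\|_F\le\frac\beta S\sqrt{\frac n2}\Big(1+\sqrt{\log(1/\delta)}\Big)\le\frac{\beta\sqrt{n\nu}}S .$$
Hence $R\|W_t-\bar W\|_F\le R\Delta_t+R\beta\sqrt{n\nu}/S$. Finally, $\Phi(\lambda,D)\le\sqrt\lambda\,r+r^2$ for $r=(D+\sqrt{C_\ell\nu})/\sqrt n$, so Theorem 1 gives the claim. □

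## C ON THE LOWER BOUNDS

### C.1 PROOF OF THEOREM 3

Put $u=\min\{\lambda,D\}$, $\Phi_1=\sqrt{\lambda C_\ell\nu/n}$ and $\Phi_2=D\sqrt{u/n}$. We have $D^2\le nu$: this is assumed if $u=\lambda$, and otherwise $D\le\log N\le n$. It follows that $\Phi(\lambda,D)\le18\Phi_1$ when $D<8$, and that $\Phi(\lambda,D)\le5\max\{\Phi_1,\Phi_2\}$ when $D\ge8$. It therefore suffices to give one instance with gap $c\Phi_1$ and, for $D\ge8$, one with gap $c\Phi_2$.

**Common setup.** The input space is finite and the classes have disjoint supports. Each input has a private feature coordinate of size $\tau>0$, which may be arbitrarily small. Through these coordinates, $\bar W$ can assign any prescribed logits to every input. Some inputs also belong to a *block*, and carry the value $R/2$ in that block's coordinate. All other coordinates are zero.

Unless stated otherwise, $\bar W$ gives logit $0$ to the true class and $-\infty$ to the others. Replacing $-\infty$ by a large negative number changes all losses below by a uniformly small amount. All our estimates leave room for this change.

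Call the first $\lceil N/2\rceil$ classes *active*. They supply $n'\ge n/2$ support examples. Examples of the other classes belong to no block and have loss zero.

**Construction I: rare examples.** Let $k=\lfloor n'\lambda/(4C_\ell)\rfloor$. Since $n'\lambda/(4C_\ell)\ge\nu/8>1$, we have $k\ge n\lambda/(16C_\ell)\ge\nu/16$. Put
$$h=\sqrt{k\nu}/4\le k,\qquad p=(k+h)/n'\le\lambda/(2C_\ell)\le1/2 .$$
An active example is *hard* with probability $p$, and $W=\bar W$ has loss $C_\ell/2$ on hard examples. Then $L(W)\le\lambda/4$.

The number $H$ of hard support examples is $\mathrm{Bin}(n',p)$. Under $\mathrm{Bin}(n',k/n')$, the event $H\le k$ has probability at least $1/2$. Cauchy–Schwarz applied to the likelihood ratio gives
$$\mathbb P(H\le k)\ge\frac14\Big(1+\frac{(h/n')^2}{p(1-p)}\Big)^{-n'}\ge\frac14e^{-2h^2/k}=\frac14e^{-\nu/8}>\delta .$$
On this event the gap is at least $C_\ell h/(2n)\ge\Phi_1/32$.

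**Construction II: memorization ($D\ge8$, $\lambda<8$).** Let $k=\lfloor n'\lambda/8\rfloor$. Since $n'\lambda/8\ge D^2/16\ge4$, we have $k\ge n\lambda/32\ge D^2/32$.

An active example of class $y$ is hard with probability $k/n'$. A hard example belongs to a block $(y,g)$, with $g$ uniform on $\{1,\dots,G\}$. On hard examples $\bar W$ gives class $N$ the logit $0$, so their loss is $\log2$.

Let $s=D/(8\sqrt k)\le1$. Obtain $W$ from $\bar W$ by adding $2s/R$ to row $y$ in the coordinate of each block $(y,g)$ that occurs in the support set. With probability at least $1/2$, there are at most $k$ hard support examples. In that case $R\|W-\bar W\|_F\le2s\sqrt k\le D$, and
$$\hat L(W)\le\frac kn\psi(s),\qquad\frac kn\Big(1-\frac kG\Big)\log2\le L(W)\le\frac\lambda8 .$$
Since $\log2-\psi(s)\ge s/(1+e)$, for large $G$ the gap is at least $ks/(4n)\ge\Phi_2/200$.

**Construction III: many classes ($D\ge8$, $\lambda\ge8$).** Let $m=\lfloor u/4\rfloor$ and $G=\lfloor D^2/(16m^2)\rfloor$. Then $m\ge\max\{2,u/8\}$ and $G\ge\max\{1,D^2/(32m^2)\}$.

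Each active example has a uniformly random *cell* $(g,r)\in\{1,\dots,G\}\times\{1,\dots,m\}$ and belongs to block $g$. Since $2^m\le N^{1/4}$, we can assign a distinct inactive class to each nonempty set $I\subseteq\{1,\dots,m\}$. On the cell $(g,r)$, let $\bar W$ give logit $-(m-1)\log2$ to every class $I$ with $r\in I$. There are $2^{m-1}$ such classes, so every active example has loss $\log2$.

Let $H_{g,r}$ be the number of support examples in the cell $(g,r)$. Its mean is $\bar H=n'/(Gm)\ge nu/D^2\ge1$. For each $g$, put $I_g=\{r:H_{g,r}<\bar H\}$. If $I_g$ is nonempty, add $4m/R$ to row $I_g$ in the coordinate of block $g$. The resulting $W$ satisfies $R\|W-\bar W\|_F\le4m\sqrt G\le D$.

The loss of $W$ stays at $\log2$ on cells with $r\notin I_g$. On the other cells it equals
$$\log\big(2+2^{1-m}(e^{2m}-1)\big)\in[m+\log2,\ 3m].$$
All losses are therefore at most $3\lambda/4$. Since $\sum_{g,r}(\bar H-H_{g,r})=0$,
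$$L(W)-\hat L(W)\ge\frac mnX,\qquad X=\sum_{g,r}(\bar H-H_{g,r})_+ .$$

Each count is binomial with variance $v\in[\bar H/2,\bar H]$, and its fourth central moment is at most $3v^2+v\le5v^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt{v/5}$. Hence $\mathbb EX\ge Gm\sqrt{\bar H/40}$, while $\mathbb EX^2\le(Gm)^2\bar H$. By the Paley–Zygmund inequality, $X\ge\mathbb EX/2$ with probability at least $1/160>\delta$. On this event the gap is at least
$$\frac m{2n}\sqrt{\frac{Gmn'}{40}}\ge\frac{\Phi_2}{300}.$$
This proves (a).

**Part (b).** Since $\lambda<\log2$, only Constructions I and II occur. Append a feature coordinate equal to $a$ on class 1 and $-a$ on class 2, with $a\in[0,R/\sqrt2]$. Give it zero weight in $\bar W$ and $W$. The features still have norm at most $R$, and the losses of $W$ are unchanged.

Let $\tau\to0$ and, in Construction II, $G\to\infty$. The probability that two independent inputs share a block tends to zero, and all inner products are bounded by $R^2$. So $\varepsilon\to\psi(2a^2)$ uniformly in $a$. The margin of $A$ at every input is $2a^2+O(\tau^2+R^2/G)$, so its loss has the same uniform limit.

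Since $\psi(R^2)<\lambda<\psi(0)$, continuity in $a$ lets us choose $a$ with $\varepsilon=\lambda$ exactly. Then $A\in\mathcal W$, and $\hat L(A)$ is as close to $\varepsilon$ as we wish for every support set. On the event from (a) we have $\hat L(W)\le L(W)\le\lambda/2$, so $\hat\gamma\ge0$. Finally,
$$L(W)-(\varepsilon-\hat\gamma)=\big(L(W)-\hat L(W)\big)+\big(\hat L(A)-\varepsilon\big),$$
which gives (b) after halving $c$. □

### C.2 PROOF OF PROPOSITION 2

Let an input of class $y$ be $(y,g)$, with $g$ uniform on $\{1,\dots,G\}$, and let $f$ be its one-hot encoding. The classifier $W_0$ has margin $2$ on inputs that occur in the support set and margin $0$ on all others. The classifier $A$ has margin $1/G$ everywhere. Both have losses at most $\log2<1$.

We have $\hat L(W_0)=\psi(2)$. As $G\to\infty$, each of $L(W_0)$, $\hat L(A)$ and $L^{\rm SimCLR}$ tends to $\log2$, uniformly over support sets. The right-hand side of Eq. 1 therefore tends to
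$$\log2-(\log2)^2+\psi(2)+2\sqrt{\frac{\log(2/\delta)}{2n}}<0.34+0.32<\log2 ,$$
while the left-hand side tends to $\log2$. □
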